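\documentclass[a4paper,12pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nolistsep}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcf}{\mathcal}
\newcommand{\ip}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\prox}{Prox}

\title{\bfseries\sffamily Minimality and Rigidity of the Perspective Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
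\maketitle

\begin{abstract}
Banjac's perspective embedding turns the minimization of $f+g$ over $\R^n$ into the intersection of two convex cones in $\R^{2n+2}$, each depending on only one of the functions.
We prove a matching lower bound, for any number $m\ge2$ of functions.
Suppose that each function is assigned a convex cone, semialgebraically on polynomials of each degree.
Suppose also that common points with a positive homogenizing variable exist, and that each of them determines a minimizer of the sum.
Then the cones need at least $m(n+1)$ variables, whatever the decoding rule, even if only strongly convex polynomials are admitted.
Perspective functions attain this bound.
For two functions, we then classify the embeddings of size $2n+2$ by closed cones that have the primal and dual variables among their coordinates and encode exactly the primal-dual solutions.
After a linear change of the remaining variable, every solution of such an embedding solves the perspective embedding, and none of them eliminates its non-conclusive case.
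\end{abstract}

\section{Introduction}\label{sec:intro}

Many convex optimization solvers work with a \emph{homogeneous self-dual embedding (HSDE)} of the problem they are given.
The optimality conditions are rewritten as an intersection of convex cones, and a common point whose homogenizing variable $\tau$ is positive is decoded into a solution.
Such embeddings are known for linear programs \cite{YTM94} and cone programs \cite{LSZ00}, and a related model covers monotone complementarity problems \cite{AY99}.
They are used by first-order methods as well as by interior-point methods \cite{OCPB16,OD21,LT26}.

Banjac \cite{Ban26} recently removed the need for a conic reformulation.
He embeds the minimization of $f+g$, for arbitrary proper lower semicontinuous convex functions, using the perspectives of $f$, $g$ and their conjugates.
One of his two cones depends only on $f$ and the other only on $g$, which is what allows a splitting method to treat the functions separately.
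On $\R^n$ the model has $2n+2$ variables: a primal vector $x$, a dual vector $\nu$, and scalars $\tau$ and $\kappa$.
It is natural to ask whether some other pair of cones could be smaller, or more informative at the same size.

In this paper we answer both questions in precise models.
\begin{itemize}
\item \emph{Size} (Theorem~\ref{thm:size}).
An embedding of a sum of $m$ functions, with one convex cone per function, needs at least $m(n+1)$ variables.
We assume that the cones depend semialgebraically on polynomial data, or more generally are definable in an o-minimal structure.
The variables need not have any prescribed meaning, the decoder is arbitrary, and only a primal solution has to be returned.
The bound is attained for every $m$ and $n$, and for $m=2$ it is the size of Banjac's model.
\item \emph{Rigidity} (Theorem~\ref{thm:rigid}).
Consider embeddings of two functions by closed cones in variables $(x,\nu,\tau,\kappa)$, where $\kappa$ is a scalar and the solutions with $\tau=1$ give exactly the primal-dual pairs $(x,\nu)$.
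We classify them, with no assumption on how the cones depend on the data.
After a linear change of $\kappa$, each has the same solutions with $\tau>0$ as Banjac's model, and no additional solution with $\tau=0$.
\end{itemize}

The closest earlier lower bounds come from the theory of economic mechanisms.
Hurwicz \cite{Hur77} and Mount and Reiter \cite{MR74} showed, under regularity assumptions, that prices form a smallest message by which several agents can verify an optimum.
Sato \cite{Sat81} treated public goods, Jordan \cite{Jor82} proved a uniqueness theorem for the price mechanism, and Segal \cite{Seg07} gave a general account.
The exchange argument used in this literature, which we borrow in Lemma~\ref{lem:exchange}, accounts for $mn$ variables in our setting, plus one for homogenization.
It does not require the set of messages accepted by an agent to be convex.
Our lower bound shows that convexity costs exactly $m-1$ further variables, and we are not aware of an earlier bound that detects this cost.
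The proof adapts facial reduction \cite{BW81,LP18,Sco25}, which we perform on a whole family of problems at once.

The cones in our classification correspond to the convex representations of monotone operators studied by Fitzpatrick \cite{Fit88}, Burachik and Svaiter \cite{BS02}, and Penot \cite{Pen04}.
That theory starts from the pairing $\ip{x}{\nu}$.
Here the pairing is part of the conclusion.
Results of a similar flavor are known for algorithms: Ryu \cite{Ryu20} characterized Douglas-Rachford splitting among frugal resolvent splittings without lifting, and Malitsky and Tam \cite{MT23} found the least lifting for several operators.
Those results concern schemes built from resolvents and linear operations, and do not apply to general convex cones.

After fixing notation, we collect the results we quote in \S\ref{sec:prelim} and define embeddings in \S\ref{sec:model}.
\S\ref{sec:size} proves the lower bound, and \S\ref{sec:rigid} proves the classification and applies it to the non-conclusive case.
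Four auxiliary lemmas are proved in the appendix.

\subsection{Notation}

We follow \cite{BC17}, and assume throughout that $n\ge1$ and $m\ge2$.
We write $\Gamma_0$ for the class of proper lower semicontinuous convex functions on $\R^n$.
For $f\in\Gamma_0$, we use $f^*$, $\partial f$, $\prox_f$ and $\rec f$ for the conjugate, subdifferential, proximity operator and recession function.
The \emph{perspective} $\widetilde f(x,\tau)$ equals $\tau f(x/\tau)$ for $\tau>0$, $(\rec f)(x)$ for $\tau=0$, and $+\infty$ for $\tau<0$.
We set
\[
G_f=\{(x,\nu)\mid \nu\in\partial f(x)\},\qquad
G_f^-=\{(x,\nu)\mid -\nu\in\partial f(x)\},\qquad
q(x,\nu)=\ip{x}{\nu}.
\]
A \emph{flat} is a nonempty affine subspace.
Cones are not assumed to be closed unless we say so.

\section{Preliminaries on Tame Sets and Subdifferentials}\label{sec:prelim}

Fix an o-minimal structure on the real field.
We call a set \emph{tame} if it is definable in this structure, and a map tame if its graph is.
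The reader may take tame to mean semialgebraic; the general notion also accommodates, for instance, the exponential cone.
Any set described by a first-order formula in terms of tame sets is tame.
By a \emph{manifold} we mean a nonempty tame $C^1$ submanifold of pure dimension.

\begin{proposition}[{\cite[Ch.~4, 6, 7]{vdD98}}]\label{prop:tame}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item A tame set-valued map with nonempty values has a tame selection.
\item A nonempty tame set contains a manifold of the same dimension, and dimensions add under Cartesian products.
\item A tame subset of a manifold $M$ of dimension less than $\dim M$ is nowhere dense in $M$. A tame map on $M$ is $C^1$ on a dense open subset of $M$.
\item A tame map from a nonempty set $A$ to $\R^s$ has a fiber of dimension at least $\dim A-s$.
\end{enumerate}
\end{proposition}

The second result is Fitzpatrick's inequality for the maximally monotone operator $\partial f$.

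\begin{proposition}[\cite{Fit88}]\label{prop:fitz}
Let $f\in\Gamma_0$. For all $(x,\nu)$,
\[
\sup_{(y,\mu)\in G_f}\big(\ip{y}{\nu}+\ip{x}{\mu}-\ip{y}{\mu}\big)\ \ge\ \ip{x}{\nu},
\]
with equality if and only if $(x,\nu)\in G_f$.
\end{proposition}

\section{Homogeneous Convex Embeddings}\label{sec:model}

Let $f_1,\dots,f_m\in\Gamma_0$ and consider the problem
\begin{equation}\label{eqn:P}
\underset{x\in\R^n}{\rm minimize}\quad f_1(x)+\dots+f_m(x).\tag{$\mcf{P}$}
\end{equation}
Its primal-dual solutions lie in the $mn$-dimensional space
\[
\Theta=\{\theta=(x,\nu_1,\dots,\nu_m)\mid \nu_1+\dots+\nu_m=0\}
\]
and form the set
\[
S(f_1,\dots,f_m)=\{\theta\in\Theta\mid \nu_i\in\partial f_i(x)\text{ for all }i\}.
\]

\subsection{The model}

\begin{definition}\label{def:embedding}
An \emph{embedding of size $N$} for a class $\mcf{C}\subseteq\Gamma_0$ consists of convex cones $\mcf{K}_i(f)\subseteq\R^{N-1}\times\R_+$, for $i=1,\dots,m$ and $f\in\mcf{C}$, and a \emph{decoder} $\xi\colon\R^{N-1}\to\R^n$.
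Writing
\[
C_i(f)=\{w\mid (w,1)\in\mcf{K}_i(f)\},\qquad Z(f_1,\dots,f_m)=\bigcap_{i=1}^m C_i(f_i),
\]
we require the following for all $f_1,\dots,f_m\in\mcf{C}$:
\begin{enumerate}[label=(\roman*)]
\item $\xi(w)$ solves \eqref{eqn:P} for every $w\in Z(f_1,\dots,f_m)$;
\item $Z(f_1,\dots,f_m)$ is nonempty whenever $S(f_1,\dots,f_m)$ is.
\end{enumerate}
The embedding is \emph{tame} if, for all $i$ and $k$, the following set is tame: the pairs $(p,w)$ such that $p\in\mcf{C}$ is a strongly convex polynomial of degree at most $k$ and $w\in C_i(p)$.
\end{definition}

The last coordinate is the homogenizing variable $\tau$.
The definition does not ask for self-duality, dual solutions or infeasibility certificates.
Auxiliary variables that appear in only one cone, and that the decoder ignores, can be projected out.
They therefore do not count toward $N$.

\subsection{Perspective embedding of a sum}\label{sec:perspective}

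For $f\in\Gamma_0$, Banjac \cite{Ban26} considers the closed convex cone
\[
\mcf{F}(f)=\{(x,\nu,\tau,\kappa)\in\R^n\times\R^n\times\R^2\mid \widetilde f(x,\tau)+\widetilde{f^*}(\nu,\tau)\le-\kappa\}.
\]
With $R(x,\nu,\tau,\kappa)=(x,-\nu,\tau,-\kappa)$, his model asks for a point of
\begin{equation}\label{eqn:hsde}
\mcf{F}(f)\cap R\mcf{F}(g).\tag{HSDE}
\end{equation}
It extends directly to $m$ functions.
Take as variables $\theta\in\Theta$, the scalar $\tau$, and scalars $\kappa_1,\dots,\kappa_m$ with sum zero.
Let $\mcf{K}_i(f)$ be given by $(x,\nu_i,\tau,\kappa_i)\in\mcf{F}(f)$, and let the decoder return $x$.

\begin{proposition}\label{prop:upper}
These cones form a tame embedding of size $m(n+1)$ for $\Gamma_0$.
The set $Z(f_1,\dots,f_m)$ consists of the points with $\theta\in S(f_1,\dots,f_m)$ and $\kappa_i=-\ip{x}{\nu_i}$ for all $i$.
\end{proposition}
\begin{proof}
There are $mn+1+(m-1)$ free variables.
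At $\tau=1$, the Fenchel-Young inequality gives
\[
\ip{x}{\nu_i}\le f_i(x)+f_i^*(\nu_i)\le-\kappa_i
\]
on $C_i(f_i)$.
The outer terms both sum to zero over $i$.
Hence a point lies in all the sets $C_i(f_i)$ exactly when all these inequalities are equalities.
For a polynomial $p$, membership in $C_i(p)$ says that $p(x)+\ip{y}{\nu_i}-p(y)\le-\kappa_i$ for all $y$, which is a semialgebraic condition.
\end{proof}

\subsection{Explicit embeddings}

We call an embedding for $\Gamma_0$ \emph{explicit} if its variables other than $\tau$ are $(\theta,\kappa)\in\Theta\times\R^e$, and the projection of $Z(f_1,\dots,f_m)$ onto $\Theta$ always equals $S(f_1,\dots,f_m)$.
The embedding of \S\ref{sec:perspective} is explicit.
For explicit embeddings the lower bound has a short proof that needs no tameness.

\begin{proposition}\label{prop:helly}
Every explicit embedding has $e\ge m-1$.
\end{proposition}
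\begin{proof}
Take $f_i(x)=\sum_s x_s^{2i+2}$, and fix $j$.
Suppose that $\theta\in\Theta$ satisfies $\nu_i=\nabla f_i(x)$ for all $i\ne j$.
Then $\theta$ is a primal-dual solution once $f_j$ is replaced by $\ip{\nu_j}{\cdot}$, so it lies in the projection of $\bigcap_{i\ne j}C_i(f_i)$.
On the set of such $\theta$, every nonzero linear functional is a nonzero odd polynomial in $x$, and is thus unbounded above.
Hence the convex hull of this set is $\Theta$, and $\bigcap_{i\ne j}C_i(f_i)$ projects onto $\Theta$.

Over each $\theta\in\Theta$, the sections of the sets $C_i(f_i)$ are therefore convex subsets of $\R^e$, any $m-1$ of which intersect.
If $e\le m-2$, then all of them intersect by Helly's theorem \cite[Thm.~21.6]{Roc70}.
This gives $S(f_1,\dots,f_m)=\Theta$, which is false.
\end{proof}

\section{Lower Bound on the Size}\label{sec:size}

A general embedding has no distinguished coordinates, so the sections used above are not available.
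The bound nevertheless survives.

\begin{theorem}\label{thm:size}
Every tame embedding for the class of strongly convex polynomials has size
\[
N\ge m(n+1).
\]
\end{theorem}

We first pass to a large family of problems and a flat $E$ in which any $m-1$ of the convex sets have a common interior point.
We then find $m-1$ independent functionals that separate the sets, and $mn$ independent directions in $E$ that these functionals annihilate.

\subsection{What a solution reveals}

Fix a tame embedding of size $N$, and set
\[
c=2mN^2,\qquad k=2c+2.
\]
Let $\mcf{V}$ be the space of polynomials on $\R^n$ of degree at most $k$.
The Hessian of $(1+\norm{x}^2)^{k/2}$ is bounded below by $k(1+\norm{x}^2)^{k/2-1}I$.
The Hessian of any $h\in\mcf{V}$ has norm at most a constant times $\norm{h}(1+\norm{x}^2)^{k/2-1}$.
Hence $\mcf{V}$ contains an open ball $\mcf{U}$ of strongly convex polynomials.

For $p=(p_1,\dots,p_m)\in\mcf{U}^m$, let $x(p)$ be the minimizer of $\sum_i p_i$, and let
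\[
\theta(p)=\big(x(p),\nabla p_1(x(p)),\dots,\nabla p_m(x(p))\big)\in\Theta.
\]
Both maps are smooth by the implicit function theorem, and $Z(p)$ is nonempty.

\begin{lemma}\label{lem:exchange}
If $Z(p)\cap Z(p')\ne\emptyset$, then $\theta(p)=\theta(p')$.
\end{lemma}
\begin{proof}
Let $w$ be a common point and $x=\xi(w)$, so that $x=x(p)=x(p')$.
If we replace $p_i$ by $p_i'$ in $p$, then $w$ still lies in all $m$ sets, so $x$ is still the minimizer.
Comparing the two optimality conditions gives $\nabla p_i(x)=\nabla p_i'(x)$.
\end{proof}

\subsection{Regular families of problems}

A \emph{box} is a product $\mcf{B}=\mcf{B}_1\times\dots\times\mcf{B}_m$ of manifolds $\mcf{B}_i\subseteq\mcf{U}$.
Its codimension is taken in $\mcf{V}^m$.
The box is \emph{regular at} $p\in\mcf{B}$ if, for each $i$, the linear map
\[
T_{p_i}\mcf{B}_i\to\R^n\colon h\mapsto\nabla h(x(p))
\]
is onto, where $T_{p_i}\mcf{B}_i\subseteq\mcf{V}$ is the tangent space.
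This is an open condition on $p$.
The box is \emph{regular} if the condition holds at all its points.
To \emph{shrink} a box is to intersect each factor with a small open ball around one of its points.
Shrinking preserves codimension and regularity.

\begin{lemma}\label{lem:submersion}
On a regular box, the map $p\mapsto\theta(p)$ is a submersion into $\Theta$.
For each $j$, the map $p_j\mapsto x(p)$, with the other components fixed, is a submersion into $\R^n$.
\end{lemma}
\begin{proof}
Write $x=x(p)$ and $H_i=\nabla^2p_i(x)$.
The derivative of $\theta$ along $(h_1,\dots,h_m)$ is given by
\[
\dot x=-\Big(\sum_i H_i\Big)^{-1}\sum_i\nabla h_i(x),\qquad \dot\nu_i=\nabla h_i(x)+H_i\dot x.
\]
The second claim follows from the first formula.
Any prescribed $(\dot x,\dot\nu_1,\dots,\dot\nu_m)\in\Theta$ is obtained by choosing $h_i\in T_{p_i}\mcf{B}_i$ with $\nabla h_i(x)=\dot\nu_i-H_i\dot x$.
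\end{proof}

\subsection{Reducing the ambient space}

\begin{lemma}\label{lem:reduce}
There are a regular box $\mcf{B}$ and a flat $E\subseteq\R^{N-1}$ such that, for every $p\in\mcf{B}$,
\begin{enumerate}[label=(\alph*)]
\item $Z(p)\subseteq E$;
\item $E\cap\bigcap_{i\ne j}C_i(p_i)$ has nonempty interior in $E$, for each $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a pair $(\mcf{B},E)$ \emph{admissible} if $\mcf{B}$ is a regular box, (a) holds for all $p\in\mcf{B}$, and
\[
\codim\mcf{B}\le2mN(N-1-\dim E).
\]
The pair $(\mcf{U}^m,\R^{N-1})$ is admissible, since $\mcf{V}$ contains the linear functions.
Choose an admissible pair with $\dim E$ as small as possible.

Let $\mcf{D}_j\subseteq\prod_{i\ne j}\mcf{B}_i$ be the tame set of tuples for which (b) fails at the index $j$.
If every $\mcf{D}_j$ has less than full dimension, then by Proposition~\ref{prop:tame}(iii) we can shrink $\mcf{B}$ to avoid them all, and we are done.
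Suppose instead that some $\mcf{D}_j$ has full dimension.
We will construct an admissible pair with a smaller flat.

\emph{Step 1: a certificate for each tuple.}
Let $(p_i)_{i\ne j}\in\mcf{D}_j$.
We claim that there are affine functions $\ell_i,\ell_i'$ on $\R^{N-1}$, for $i\ne j$, such that the sets
\[
Q_i=\{u\in E\mid \ell_i(u)\ge0,\ \ell_i'(u)\ge0\}
\]
satisfy
\begin{equation}\label{eqn:certificate}
E\cap C_i(p_i)\subseteq Q_i\ \text{ for all }i\ne j,\qquad \bigcap_{i\ne j}Q_i\ \text{ has empty interior in }E.
\end{equation}
The sets $E\cap C_i(p_i)$, $i\ne j$, have a common point $w$, by (a) applied with any $p_j\in\mcf{B}_j$.
If one of them has empty interior in $E$, then it lies in a hyperplane of $E$.
We take that hyperplane as its $Q_i$, and take $E$ for the other indices.
Otherwise, Lemma~\ref{lem:separation} gives functionals $\lambda_i$, and we take $\ell_i=\lambda_i(\cdot-w)$ on $E$ and $\ell_i'=0$.
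These $\ell_i$ sum to zero on $E$, so they all vanish on $\bigcap_{i\ne j}Q_i$, and one of them is nonconstant on $E$.
This proves the claim.

\emph{Step 2: one certificate for many tuples.}
The functions $\ell_i,\ell_i'$ have at most $2mN$ coefficients in total.
By Proposition~\ref{prop:tame}(i) we can choose them as a tame function on $\mcf{D}_j$.
By Proposition~\ref{prop:tame}(iv), one choice is valid on a subset of $\mcf{D}_j$ of dimension at least $\dim\mcf{D}_j-2mN$.
Fix this choice.
The subset is contained in the product of the tame sets
\[
\mcf{A}_i=\{p_i\in\mcf{B}_i\mid E\cap C_i(p_i)\subseteq Q_i\},\qquad i\ne j.
\]
For $i\ne j$, let $\mcf{B}_i'\subseteq\mcf{A}_i$ be a manifold of dimension $\dim\mcf{A}_i$, and let $\mcf{B}_j'=\mcf{B}_j$.
Let $E'$ be the affine hull of $\bigcap_{i\ne j}Q_i$.
By \eqref{eqn:certificate}, we have $\dim E'<\dim E$.
By the definition of $\mcf{A}_i$, we have $Z(p)\subseteq E'$ for all $p\in\mcf{B}'$.
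Moreover,
\[
\codim\mcf{B}'\le\codim\mcf{B}+2mN\le2mN(N-1-\dim E')\le c.
\]

\emph{Step 3: restoring regularity.}
Fix $p_i\in\mcf{B}_i'$ for $i\ne j$.
Each space $T_{p_i}\mcf{B}_i'$ has codimension at most $c$ in $\mcf{V}$.
By Lemma~\ref{lem:interpolation}, there are only finitely many points $x$ at which $h\mapsto\nabla h(x)$ fails to map one of these spaces onto $\R^n$.
Since $\mcf{B}$ is regular and its $j$th factor has not been changed, Lemma~\ref{lem:submersion} lets us choose $p_j\in\mcf{B}_j$ so that $x(p)$ is none of these points.
The regularity condition for the index $j$ is inherited from $\mcf{B}$.
Hence $\mcf{B}'$ is regular at $p$.
Shrinking it around $p$ gives an admissible pair with the flat $E'$, which contradicts the choice of $E$.
\end{proof}

\subsection{Counting dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\mcf{B}$ and $E$ be as in Lemma~\ref{lem:reduce}, and choose a tame selection $w(p)\in Z(p)$ on $\mcf{B}$.
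After shrinking $\mcf{B}$, we may assume that $w$ is $C^1$.
After shrinking it again, around a point where the rank of the derivative $dw$ is largest, we may assume that this rank is a constant $r$.
The fibers of $w$ are then manifolds with tangent spaces $\ker dw$, and $\theta$ is constant on them by Lemma~\ref{lem:exchange}.
Hence $\ker dw\subseteq\ker d\theta$, and Lemma~\ref{lem:submersion} gives
\begin{equation}\label{eqn:rank}
r\ge mn.
\end{equation}

There is a $\bar p\in\mcf{B}$ for which $Z(\bar p)$ has empty interior in $E$.
Otherwise every $Z(p)$ would meet a fixed countable dense subset of $E$.
Applying $\xi$, we would find that $x(p)$ takes only countably many values on $\mcf{B}$, contrary to Lemma~\ref{lem:submersion}.

Put $\bar w=w(\bar p)$ and $X_i=E\cap C_i(\bar p_i)$.
Each $X_i$ has nonempty interior in $E$ by Lemma~\ref{lem:reduce}(b).
By Lemma~\ref{lem:separation}, there are linear functionals $\lambda_i$ on $E-E$, not all zero, such that
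\begin{equation}\label{eqn:lambda}
\lambda_1+\dots+\lambda_m=0,\qquad \lambda_i(u-\bar w)\ge0\quad\text{for all }u\in X_i.
\end{equation}

\emph{The functionals span a space of dimension $m-1$.}
Suppose that $\sum_i a_i\lambda_i=0$, with all $a_i\ge0$ and $a_j=0$ for some $j$.
Evaluate this relation at $u-\bar w$, where $u$ is an interior point of $\bigcap_{i\ne j}X_i$.
Every nonzero $\lambda_i$ with $i\ne j$ is strictly positive there.
Hence
\begin{equation}\label{eqn:trivial}
a_i\lambda_i=0\quad\text{for all }i.
\end{equation}
If some $\lambda_j$ were zero, then \eqref{eqn:trivial}, applied to $\sum_{i\ne j}\lambda_i=0$, would make all the functionals zero.
So none of them is zero.
Now take any linear relation among the $\lambda_i$ and subtract its smallest coefficient from every coefficient.
By \eqref{eqn:lambda} the result is again a relation, and by \eqref{eqn:trivial} its coefficients vanish.
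Thus the only relations are the multiples of $\sum_i\lambda_i=0$.

\emph{The functionals annihilate the range of $dw(\bar p)$.}
Vary $p_j$ in $\mcf{B}_j$ and keep the other components at $\bar p$.
For $i\ne j$, the point $w(p)$ stays in $X_i$, so $\lambda_i(w(p)-\bar w)$ has a minimum at $\bar p_j$.
Its derivative with respect to $p_j$ therefore vanishes.
The same is true for $i=j$, because the functionals sum to zero.
Since $j$ is arbitrary, $\lambda_i\circ dw(\bar p)=0$ for all $i$.

Together with \eqref{eqn:rank}, these two facts give
\[
N-1\ge\dim E\ge r+(m-1)\ge mn+m-1.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:upper}, the smallest size of a tame embedding for $\Gamma_0$ is therefore exactly $m(n+1)$.

\begin{remark}
The bound can fail if any of its main assumptions is dropped.
The conditions $\nu_i\in\partial f_i(x)$ on $\Theta$ give cones of size $mn+1$.
These are not convex in general, but they are convex when the functions are quadratic.
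To see the role of tameness, let $m=2$.
Choose an injection $\omega$ from the strongly convex polynomials into the unit circle, and a bijection $t\colon\R^n\to\R$.
Set
\[
C_1(f)=\conv\big\{(\omega(g),\,t(x(f,g)))\mid g\text{ a strongly convex polynomial}\big\},\qquad C_2(g)=\{\omega(g)\}\times\R,
\]
where $x(f,g)$ minimizes $f+g$.
Every point of the circle is an extreme point of the disc, so these sets meet only at $(\omega(g),t(x(f,g)))$.
This gives an embedding of size $4$ for every $n$.
\end{remark}

\section{Explicit Embeddings of the Smallest Size}\label{sec:rigid}

We now take $m=2$, and write $\theta=(x,\nu)$ with $\nu=\nu_1=-\nu_2$.
Then $S(f,g)=G_f\cap G_g^-$.
By Proposition~\ref{prop:helly}, a smallest explicit embedding has variables $(x,\nu,\tau,\kappa)$ with $\kappa\in\R$.

Put $\rho(x,\nu)=(x,\nu,1,-\ip{x}{\nu})$.
For $f\in\Gamma_0$, let $\mcf{F}_{\min}(f)$ be the closed convex cone generated by $\rho(G_f)$.
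Let $\mcf{F}_{\max}(f)$ be the set of points $(x,\nu,\tau,\kappa)$ with $\tau\ge0$ such that
\begin{equation}\label{eqn:Fmax}
\kappa+\ip{y}{\nu}+\ip{x}{\mu}-\tau\ip{y}{\mu}\le0\quad\text{for all }(y,\mu)\in G_f.
\end{equation}

\begin{theorem}\label{thm:rigid}
Consider an explicit embedding of size $2n+2$ for two functions, whose cones are closed.
There is an invertible linear change of variables, which fixes $x$, $\nu$ and $\tau$ and does not depend on the data, after which the following hold for all $f,g\in\Gamma_0$.
\begin{enumerate}[label=(\roman*)]
\item $\mcf{F}_{\min}(f)\subseteq\mcf{K}_1(f)\subseteq\mcf{F}_{\max}(f)$ and $\mcf{F}_{\min}(g)\subseteq R\mcf{K}_2(g)\subseteq\mcf{F}_{\max}(g)$.
\item $\mcf{K}_1(f)\cap\mcf{K}_2(g)\subseteq\mcf{F}(f)\cap R\mcf{F}(g)$, and the two sides contain the same points with $\tau>0$.
\end{enumerate}
Conversely, any closed convex cones satisfying (i) form an explicit embedding.
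\end{theorem}

In the proof we write $C(f)=C_1(f)$ and $D(g)=C_2(g)$.
These are closed convex subsets of $\R^{2n}\times\R$.
Their \emph{sections} $C(f)_\theta$ and $D(g)_\theta$ are closed intervals, which intersect exactly when $\theta\in S(f,g)$.
The hypotheses are unchanged if we replace $(\mcf{K}_1,\mcf{K}_2)$ by $(R\mcf{K}_2,R\mcf{K}_1)$, so the two functions play symmetric roles.

\subsection{Ordering the cones}

Call $f\in\Gamma_0$ \emph{rich} if $\conv G_f=\R^{2n}$, or equivalently $\conv G_f^-=\R^{2n}$.
Lemma~\ref{lem:rich} provides all the rich functions that we need.

For any $f$, each $(x,\nu)\in G_f$ belongs to $S(f,-\ip{\nu}{\cdot})$, so $C(f)$ has a nonempty section over it.
If $f$ is rich, then by convexity all sections of $C(f)$ are nonempty.
The same holds for $D(g)$.

If $f$ and $g$ are rich, then they and their conjugates are finite everywhere.
Hence $f+g$ is continuous and coercive, and $S(f,g)$ is nonempty and bounded.
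This set has empty interior, since monotonicity gives $q(\theta-\theta')=0$ for any two of its points.

We say that $D(g)$ lies \emph{above} $C(f)$ if $\kappa\le\kappa'$ whenever $(\theta,\kappa)\in C(f)$ and $(\theta,\kappa')\in D(g)$.
We define \emph{below} in the same way.

\begin{lemma}\label{lem:order}
After possibly changing the sign of $\kappa$, the set $D(g)$ lies above $C(f)$ for all rich $f$ and $g$.
\end{lemma}
\begin{proof}
\emph{Step 1: each pair is ordered.}
For rich $f$ and $g$, the convex set
\[
M=\{(\theta,\kappa'-\kappa)\mid(\theta,\kappa)\in C(f),\ (\theta,\kappa')\in D(g)\}
\]
projects onto $\R^{2n}$, and meets the hyperplane $\R^{2n}\times\{0\}$ in $S(f,g)\times\{0\}$.
If $M$ had empty interior, it would be the graph of an affine function.
Its nonempty zero set $S(f,g)$ would then be unbounded.
So $M$ has nonempty interior.
It cannot have points strictly on both sides of the hyperplane, since $S(f,g)$ would then have nonempty interior.
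Hence $D(g)$ lies above or below $C(f)$.

Define the concave function $\alpha_f(\theta)=\sup C(f)_\theta$ and the convex function $\beta_g(\theta)=\inf D(g)_\theta$.
If $D(g)$ lies above $C(f)$, then both are finite and, since the sections are closed,
\begin{equation}\label{eqn:touch}
\alpha_f\le\beta_g,\quad\text{with equality exactly on }S(f,g).
\end{equation}

\emph{Step 2: slabs.}
Let $f$ be rich.
By convexity, if one section of $C(f)$ is unbounded in some direction, then all of them are.
In that case all the sets $D(g)$, for rich $g$, lie on the same side of $C(f)$.
Otherwise the length of the section is a finite nonnegative concave function on $\R^{2n}$, and so is constant.
Both endpoints are then affine in $\theta$, and we call $C(f)$ a \emph{slab}.
The same statements apply to $D(g)$.

A slab $C(f)$ and a slab $D(g)$ cannot both occur.
By \eqref{eqn:touch}, or its mirror image, two affine functions would agree exactly on a nonempty bounded set.
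By symmetry, we may assume that no $D(g)$ with $g$ rich is a slab.
Each such $D(g)$ then lies on one and the same side of all the sets $C(f)$ with $f$ rich.
If one of these $C(f)$ is not a slab, then this side is the same for all $g$, and the lemma follows.

\emph{Step 3: not every $C(f)$ is a slab.}
Suppose that $C(f)$ is a slab for all rich $f$.
Let $g(y)=\sum_i y_i^4$, and choose distinct $a,b\in G_g^-$, so that $q(a-b)<0$.
Choose $u\in\R^n$ so large that
\[
q\big(s(u,u)\pm(a-b)\big)>0\quad\text{for }s=1,2.
\]
The functions $g_s(y)=g(y-su)-s\ip{u}{y}$, for $s=0,1,2$, are rich, and $G^-_{g_s}=G^-_g+s(u,u)$.
Two of the three sets $D(g_s)$ lie on the same side, which we may take to be above.
Call the corresponding functions $g'$ and $g''$.
After translating $a$ and $b$, we have $a,b\in G^-_{g'}$ and $a+v,b+v\in G^-_{g''}$, where $q(v\pm(a-b))>0$.

By Lemma~\ref{lem:rich}, there are rich $f$ and $f'$ with $a,b+v\in G_f$ and $b,a+v\in G_{f'}$.
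Since $q(a-b)<0$, we have $a\notin G_{f'}$.
By \eqref{eqn:touch}, the affine function $\Delta=\alpha_f-\alpha_{f'}$ satisfies
\[
\Delta(a)>0,\qquad\Delta(b+v)\ge0,\qquad\Delta(b)\le0,\qquad\Delta(a+v)\le0.
\]
This contradicts $\Delta(a)+\Delta(b+v)=\Delta(b)+\Delta(a+v)$.
\end{proof}

\subsection{Identifying the extra variable}

From now on, \eqref{eqn:touch} holds for all rich $f$ and $g$.
Given $\theta$, choose rich functions with $\theta\in G_f\cap G_g^-$.
Then $\alpha_f(\theta)=\beta_g(\theta)$.
The left side does not depend on $g$ and the right side does not depend on $f$, so the common value $\gamma(\theta)$ depends on neither.

\begin{lemma}\label{lem:pairing}
We have $\gamma=-aq+\ell$ for some $a>0$ and some affine function $\ell$.
\end{lemma}
\begin{proof}
Suppose that $q(\theta-\theta')=0$.
By Lemma~\ref{lem:rich}, there are rich $f$ and $g$ such that the segment $[\theta,\theta']$ lies in $G_f\cap G_g^-$.
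On this segment $\gamma$ equals both the concave function $\alpha_f$ and the convex function $\beta_g$, so it is affine there.

In particular, $\gamma$ is affine in $x$ for fixed $\nu$, and affine in $\nu$ for fixed $x$.
Hence $\gamma(x,\nu)=\ip{x}{B\nu}+\ell(x,\nu)$ for a matrix $B$ and an affine function $\ell$.
Since $\gamma$ is also affine along every direction $(u,v)$ with $\ip{u}{v}=0$, we have $\ip{u}{Bv}=0$ for all such $u$ and $v$.
Every nonzero vector is thus an eigenvector of $B$, so $B=-aI$ for some $a\in\R$.

To find the sign of $a$, take $f(y)=\sum_iy_i^4$, and the points $\theta=(0,0)$ and $\theta'=(e_1,4e_1)$ of $G_f$, where $e_1$ is the first unit vector.
Their midpoint $\bar\theta$ is not in $G_f$.
For a rich $g$ with $\bar\theta\in G_g^-$, relation \eqref{eqn:touch} gives
\[
\gamma(\bar\theta)=\beta_g(\bar\theta)>\alpha_f(\bar\theta)\ge\tfrac12\big(\gamma(\theta)+\gamma(\theta')\big).
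\]
Since $q(\theta-\theta')>0$, this forces $a>0$.
\end{proof}

We replace $\kappa$ by $(\kappa-\hat\ell(x,\nu,\tau))/a$, where $\hat\ell$ is the linear function that equals $\ell$ at $\tau=1$.
This is the change of variables in Theorem~\ref{thm:rigid}, and after it $\gamma=-q$.

For rich $g$, applying \eqref{eqn:touch} with a rich $f$ through each point shows that $\beta_g\ge-q$ everywhere.
No affine function has this property, so $D(g)$ is not a slab.
Hence
\begin{equation}\label{eqn:epi}
D(g)=\epi\beta_g,\qquad\beta_g=-q\ \text{ on }G_g^-,
\end{equation}
where $\beta_g$ is finite and convex, and therefore continuous.

\subsection{Passing to arbitrary functions}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $f\in\Gamma_0$ be arbitrary.
Given $\theta=(x,\nu)$, consider the rich function
\[
g_\theta(y)=\sum_i(y_i-x_i)^4-\ip{\nu}{y}.
\]
By \eqref{eqn:epi}, we have $D(g_\theta)_\theta=[-q(\theta),+\infty[$.

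If $\theta\notin G_f$, then $C(f)_\theta$ misses this interval.
If $\theta\in G_f$, then $C(f)_\theta$ meets it, and $S(f,g_\theta)=\{\theta\}$ because $g_\theta$ is differentiable and strictly convex.
In the latter case, suppose that $C(f)_\theta$ contains some $\kappa>-q(\theta)$.
Then $(\theta,\kappa)$ is an interior point of $D(g_\theta)$.
Since $G_f$ is not a singleton, $C(f)$ also has a point over some $\theta'\ne\theta$.
Moving slightly from $(\theta,\kappa)$ toward that point produces a second element of $S(f,g_\theta)$, which is impossible.
We conclude that
\begin{equation}\label{eqn:below}
\kappa+q(\theta)\le0\ \text{ on }C(f),\qquad(\theta,-q(\theta))\in C(f)\ \text{ for all }\theta\in G_f.
\end{equation}

The second statement gives $\mcf{F}_{\min}(f)\subseteq\mcf{K}_1(f)$.
Next, let $(x,\nu,\kappa)\in C(f)$ and $(y,\mu)\in G_f$.
Along the segment from $(y,\mu,-\ip{y}{\mu})$ to $(x,\nu,\kappa)$, the function $\kappa+q$ starts at zero and stays nonpositive.
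Its initial derivative is the left-hand side of \eqref{eqn:Fmax} with $\tau=1$, which is therefore nonpositive.
Every point of $\mcf{K}_1(f)$ is a limit of points of $\mcf{K}_1(f)$ with $\tau>0$.
Hence $\mcf{K}_1(f)\subseteq\mcf{F}_{\max}(f)$.
The embedding $(R\mcf{K}_2,R\mcf{K}_1)$ has the same normalization, so the same argument completes the proof of (i).

Now let any closed convex cones satisfy (i).
By Proposition~\ref{prop:fitz}, a common point with $\tau=1$ satisfies both $\kappa\le-\ip{x}{\nu}$ and $\kappa\ge-\ip{x}{\nu}$, and the equality case gives $(x,\nu)\in G_f\cap G_g^-$.
The lower inclusions in (i) show that all of $\rho(S(f,g))$ is present.
So the common points with $\tau=1$ are exactly $\rho(S(f,g))$.
This proves the converse and, by Proposition~\ref{prop:upper}, the part of (ii) concerning $\tau>0$.

Finally, homogenizing \eqref{eqn:below} and taking limits gives $\ip{x}{\nu}+\tau\kappa\le0$ on $\mcf{K}_1(f)$.
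The reverse inequality holds on $\mcf{K}_2(g)$.
A common point with $\tau=0$ thus has $\ip{x}{\nu}=0$.
By (i) and Lemma~\ref{lem:recession}, applied once to $f$ and once to $g$, it lies in $\mcf{F}(f)\cap R\mcf{F}(g)$.
\end{proof}

\subsection{Non-conclusive case}

Some problems have no primal-dual solution and no certificate of strong infeasibility, and for these \eqref{eqn:hsde} is non-conclusive \cite{Ban26}.
By Theorem~\ref{thm:rigid}(ii), another closed explicit embedding of the same size has no further solutions to offer.
The lower inclusions in (i) show that it cannot resolve the ambiguity by having fewer solutions either.

\begin{corollary}
Let $n=1$, and let $g$ be the indicator function of $]-\infty,0]$.
Let $f_1(x)=-\sqrt{x}$ on $[0,+\infty[$ and $f_2(x)=1/x$ on $]0,+\infty[$, both equal to $+\infty$ elsewhere.
Then $f_1+g$ has a minimizer and $f_2+g$ is infeasible.
Every explicit embedding of size $4$ with closed cones has the same solution set for the two problems.
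\end{corollary}
\begin{proof}
The first problem is solved by $x=0$, and the domains in the second are disjoint.
Neither problem has a primal-dual solution.
For both choices of $f$, the points of $\mcf{F}(f)$ with $\tau=0$ are given by $x\ge0$, $\nu\le0$ and $\kappa\le0$.
Those of $R\mcf{F}(g)$ are given by $x\le0$, $\nu\le0$ and $\kappa\ge0$.
So the solution set of \eqref{eqn:hsde} is the ray generated by $z=(0,-1,0,0)$.

For both choices of $f$, we have $\rho(y,f'(y))/|f'(y)|\to z$ as $y\downarrow0$.
Also, $(0,-t)\in G_g^-$ for $t>0$, and $\rho(0,-t)/t\to z$ as $t\to\infty$.
Hence $z\in\mcf{F}_{\min}(f)\cap R\mcf{F}_{\min}(g)$.
By Theorem~\ref{thm:rigid}, after one change of variables the solution set is this ray for both problems.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rigid} assumes more than Theorem~\ref{thm:size} about the meaning of the variables.
We do not know whether the classification extends to tame embeddings with arbitrary decoders, or to $m\ge3$.
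\end{remark}

\appendix
\section{Supporting Results}

\begin{lemma}\label{lem:separation}
Let $X_1,\dots,X_s$ be convex subsets of a flat $E$, each with nonempty interior in $E$.
Suppose that their intersection contains a point $w$ and has empty interior in $E$.
Then there are linear functionals $\lambda_i$ on $E-E$, not all zero, such that $\sum_i\lambda_i=0$ and $\lambda_i(u-w)\ge0$ for all $u\in X_i$.
\end{lemma}
\begin{proof}
Translate so that $w=0$.
The product of the interiors is a nonempty open convex subset of $E^s$ that misses the diagonal subspace.
Hence some nonzero functional $(\lambda_1,\dots,\lambda_s)$ vanishes on the diagonal and is nonnegative on this product.
It is then also nonnegative on $X_1\times\dots\times X_s$.
Setting all arguments but one to zero gives the claim.
\end{proof}

\begin{lemma}\label{lem:interpolation}
Let $\mcf{T}$ be a subspace of codimension at most $c$ in the space of polynomials on $\R^n$ of degree at most $k$, where $k\ge2c+1$.
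There are at most $c$ points $x$ at which the map $\mcf{T}\to\R^n\colon h\mapsto\nabla h(x)$ is not onto.
\end{lemma}
\begin{proof}
Suppose that $x^0,\dots,x^c$ are distinct such points.
Then there are nonzero vectors $u^s$ such that the functionals $\phi_s(h)=\ip{u^s}{\nabla h(x^s)}$ vanish on $\mcf{T}$.
The polynomial
\[
h_s(x)=\ip{u^s}{x-x^s}\prod_{t\ne s}\norm{x-x^t}^2
\]
has degree $2c+1$, and satisfies $\phi_s(h_s)>0$ and $\phi_t(h_s)=0$ for $t\ne s$.
The $c+1$ functionals are thus linearly independent, which contradicts the bound on the codimension.
\end{proof}

\begin{lemma}\label{lem:rich}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\sum_iy_i^4$ is rich. Translating a rich function, or adding a linear function to it, preserves richness.
\item If $q(\theta-\theta')\ge0$, then $\theta,\theta'\in G_f$ for some rich $f$.
\item If $\theta,\theta'\in G_f$ and $q(\theta-\theta')=0$, then $[\theta,\theta']\subseteq G_f$.
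\end{enumerate}
Statements (ii) and (iii) also hold with $G_f^-$ and $-q$ in place of $G_f$ and $q$.
\end{lemma}
\begin{proof}
A function $f$ is rich exactly when no nonzero functional $\ip{u}{y}+\ip{v}{\mu}$ is bounded above over $(y,\mu)\in G_f$.
Suppose that $f$ is the sum of a Lipschitz convex function and $\sum_i\phi(y_i)$, where $\phi$ is even, convex and differentiable, and $\phi'(t)/t\to\infty$ as $t\to\infty$.
If such a functional is bounded above, then moving along both directions of each coordinate axis gives first $v=0$ and then $u=0$.
So $f$ is rich.
This proves the first part of (i), and the second part holds because both operations translate $G_f$.

For (ii), write $\theta=(x,\nu)$ and $\theta'=(x',\nu')$, and take $r$ larger than all the coordinates of $x$ and $x'$ in absolute value.
The function
\[
f(y)=\max\big\{\ip{\nu}{y-x},\ \ip{\nu'}{y-x'}+\ip{\nu}{x'-x}\big\}+\sum_i\max\{|y_i|-r,0\}^3
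\]
is rich.
Since $q(\theta-\theta')\ge0$, the first affine piece is active at $x$, and the second is active at $x'$.
The last sum vanishes near both points, so $\theta,\theta'\in G_f$.

For (iii), note that $q$ is affine on the segment.
Hence $f(x)+f^*(\nu)-\ip{x}{\nu}$ is convex on it, nonnegative, and zero at both ends, so it vanishes throughout.
The last claim follows by changing the sign of $\nu$.
\end{proof}

\begin{lemma}\label{lem:recession}
If $(x,\nu,0,\kappa)\in\mcf{F}_{\max}(f)$ and $\ip{x}{\nu}=0$, then $(x,\nu,0,\kappa)\in\mcf{F}(f)$.
\end{lemma}
\begin{proof}
For $t>0$, write $\prox_f(t(x+\nu))=tx+d_t$.
Then $(y_t,\mu_t)=(tx+d_t,\,t\nu-d_t)$ lies in $G_f$, and \eqref{eqn:Fmax} gives $\ip{d_t}{\nu-x}\le-\kappa$.
Hence
\[
f(y_t)+f^*(\mu_t)=\ip{y_t}{\mu_t}=t\ip{d_t}{\nu-x}-\norm{d_t}^2\le-t\kappa-\norm{d_t}^2.
\]
Let $y\in\dom f$ and $\mu\in\dom f^*$.
By the Fenchel-Young inequality, the left-hand side is at least $\ip{y_t}{\mu}+\ip{y}{\mu_t}-f(y)-f^*(\mu)$.
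Rearranging,
\begin{align*}
t\big(\ip{x}{\mu}+\ip{y}{\nu}+\kappa\big)&\le f(y)+f^*(\mu)+\ip{d_t}{y-\mu}-\norm{d_t}^2\\
&\le f(y)+f^*(\mu)+\tfrac14\norm{y-\mu}^2.
\end{align*}
Letting $t\to\infty$ gives $\ip{x}{\mu}+\ip{y}{\nu}\le-\kappa$.
The functions $\rec f$ and $\rec f^*$ are the support functions of $\dom f^*$ and $\dom f$ \cite[Prop.~13.49]{BC17}.
Taking suprema over $\mu$ and $y$ therefore yields $(\rec f)(x)+(\rec f^*)(\nu)\le-\kappa$.
\end{proof}

\end{document}
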